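# Localized Swap-Agnostic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In swap-agnostic learning, the benchmark may choose a new hypothesis for every value that the forecaster predicts. The best general guarantee runs an online regression oracle in each of $N$ buckets and pays $O(NR(T/N)+T/N^2)$, where $R$ is the oracle's regret. We show that this bound is polynomially loose for standard nonparametric classes, and that it has the wrong order even for linear predictors.

We replace $R$ by an offset complexity $\mathfrak O$ centered at the bucket's own forecast. For every class and every Lipschitz proper loss,

$$\mathrm{SwapReg}_T=O\big(N\,\mathfrak O_{\lceil T/N\rceil}+T/N^2\big)$$

apart from the loss scale and a confidence term. For half-Brier loss, the time exponent falls from $1/2$ to $1/3$ for isotonic and single-index models. For convex regression in dimension $D$, it falls to $\max\{\frac{D+1}{D+5},\frac{2D-3}{2D+1}\}$. Each of these exponents is optimal.

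For bounded $d$-parameter linear predictors, we determine the minimax swap regret up to constant factors. For all $T\ge d$ it is

$$\Theta\Big(T^{1/3}\big[d\log(1+\min\{d,T/d\})\big]^{2/3}\Big).$$

This improves both the previous upper bound $T^{1/3}(d\log T)^{2/3}$ and the previous lower bound $T^{1/3}d^{2/3}$. The isotonic forecaster is efficient. The other new rates are information-theoretic.

## 1 Introduction

A forecast is read before it is acted on, so it is natural to let the benchmark read it too. Swap-agnostic learning allows the benchmark one hypothesis from a class $\mathcal H$ for each predicted value (Gopalan et al., 2023). Over $T$ rounds with loss $\ell$, the resulting regret is

$$\mathrm{SwapReg}_T(\ell,\mathcal H)=\sup_{\phi:[0,1]\to\mathcal H}\sum_{t=1}^T\big[\ell(p_t,y_t)-\ell(\phi(p_t)(x_t),y_t)\big].$$

For squared loss and bounded linear predictors, Garg et al. (2024) proved a bound of order $T^{3/4}$, and Luo et al. (2025) lowered it to $\widetilde O(T^{3/5}d^{2/5})$. Okoroafor (2026) reached $\widetilde O(T^{1/3})$ for finite classes. Dewasurendra (2026) then handled infinite classes by placing a square-loss regression oracle in each prediction bucket. If the oracles have concave regret $R$, the main theorem of that paper gives

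$$\mathrm{SwapReg}_T=O\big(NR(T/N)+T/N^2\big).\tag{1}$$

The same paper constructs classes for which (1) is tight up to logarithms. A polynomial improvement must therefore use a finer parameter than $R$. We identify one. A bucket does not need to match its best comparator. It only needs to recover a constant fraction of that comparator's advantage over the bucket's constant forecast, and this can be far easier.

**Contributions.** We prove three sets of results.

- We extend the reduction behind (1) to oracles that recover a constant fraction of the advantage. Every class has such an oracle, with overhead given by a centered offset complexity. If the class clipped to any band of half-width $r$ has entropy $\widetilde O(r^a\beta^{-p})$ at scale $\beta$, the swap regret is
$$\widetilde O(T^{1-2/\kappa}),\qquad \kappa=1-a+\max\{p+2,\,2p\}.$$
This exponent is optimal for all $p>0$ and $0\le a\le\min\{1,p\}$. The case $a=0$ gives the previous exponents. The case $a=1$ gives those of ordinary online regression.

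- We find the minimax exponents for isotonic regression, single-index models, and convex regression in every dimension. Each is strictly smaller than the exponent obtained from (1).

- We find the exact order of the minimax regret for bounded linear classes. For fixed $d$ it is $\Theta(T^{1/3})$, with no logarithm. For $2\le d\le\sqrt T$ it is $\Theta(T^{1/3}(d\log d)^{2/3})$. The optimal forecaster deliberately spreads each prediction over nearby buckets.

Sign-crossing forecasts, offset complexities, and Gaussian mixtures are established tools, credited in Section 2.2. The new ingredients are the localization to bands, the coupling of buckets by spreading, and the matching lower bounds.

## 2 Setup and Closest Guarantees

Labels are binary and hypotheses take values in $[0,1]$. In round $t$, the adversary reveals $x_t$, the forecaster announces a distribution $\psi_t$, and the adversary fixes $y_t$. Only then is $p_t\sim\psi_t$ drawn and $y_t$ revealed. The horizon is known.

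Our upper bounds allow adaptive adversaries and predict on the grid $\gamma_i=i/N$. We write $p_t=\gamma_{I_t}$ and $z_t=y_t-p_t$, and let $n_i$ count the rounds with $I_t=i$. The forecasters do not depend on the confidence level $\delta$, so their tail bounds integrate to bounds in expectation. Our lower bounds use oblivious adversaries and allow arbitrary forecasts in $[0,1]$.

Define the score

$$s(z,g)=zg-\tfrac12g^2=\tfrac12\big[z^2-(z-g)^2\big].$$

Let $\ell$ be proper, with $\ell(\cdot,0)$ and $\ell(\cdot,1)$ both $L$-Lipschitz. Put $\Delta_\ell(q)=\ell(q,1)-\ell(q,0)$, $\Lambda=2L$, and $g_{v,q}=(\Delta_\ell(v)-\Delta_\ell(q))/\Lambda\in[-1,1]$. Then

$$\ell(v,y)-\ell(q,y)\le\Lambda\,s(y-v,g_{v,q})$$

(Okoroafor, 2026; Dewasurendra, 2026, equation (4)). For half-Brier loss $\ell_B(q,y)=(q-y)^2/2$, we instead take $\Lambda=1$ and $g_{v,q}=q-v$, and equality holds. With $\mathcal G_i=\{x\mapsto g_{\gamma_i,h(x)}:h\in\mathcal H\}$, it follows that

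$$\mathrm{SwapReg}_T(\ell,\mathcal H)\le\Lambda\sum_{i=0}^N\sup_{g\in\mathcal G_i}S_i(g),\qquad S_i(g)=\sum_{t:I_t=i}s(z_t,g(x_t)).\tag{2}$$

Table 1: Half-Brier swap regret. The middle column applies Dewasurendra (2026) to each class. The last row is stated up to constants, and the others up to logarithms.

| Class | Previous upper bound | This work, upper and lower |
|---|---|---|
| Isotonic | $T^{1/2}$ | $T^{1/3}$ |
| Single-index | $T^{1/2}+T^{1/3}d^{2/3}$ | $T^{1/3}d^{2/3}$ |
| Convex, $D\le4$ | $T^{(D+2)/(D+6)}$ | $T^{(D+1)/(D+5)}$ |
| Convex, $D\ge4$ | $T^{(D-1)/(D+1)}$ | $T^{(2D-3)/(2D+1)}$ |
| Linear | $T^{1/3}(d\log T)^{2/3}$ | $T^{1/3}[d\log(1+\min\{d,T/d\})]^{2/3}$ |

### 2.1 Where the bucketwise bound is loose

Better regression oracles cannot close the gaps in Table 1. For example, online isotonic regression has minimax regret $\widetilde\Theta(n^{1/3})$ (Kotłowski et al., 2016), so (1) cannot fall below $T^{1/2}$. The hard instances for that problem have a steadily increasing regression function. Inside a bucket, such a function has a large advantage over the constant forecast, and one threshold test already recovers a constant fraction of it. Only comparators close to the constant need to be resolved finely.

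There is a second loss for linear predictors. Even one-dimensional regression has regret $\Omega(\log n)$ (Vovk, 2001), and (1) pays this logarithm in every bucket. It is the price of not knowing the bucket's final covariance matrix. We make neighboring buckets have similar covariances, so that they can share this price.

### 2.2 Relation to earlier techniques

Choosing forecasts so that a bettor cannot gain wealth is defensive forecasting (Vovk et al., 2005; Chernov et al., 2010). Okoroafor (2026) uses a randomized sign crossing with a second-order potential. Dewasurendra (2026) adds binary search and bucketwise regression oracles. Our forecasting step applies the same search to a smoothed array.

Sequential offset complexities come from Rakhlin and Sridharan (2014), where the offset is centered at an arbitrary predictable mean. Our oracle follows the relaxation method of Rakhlin et al. (2012), with a comparator-dependent penalty as in Foster et al. (2015). That shape constraints are simpler near constant functions is familiar from batch estimation (Chatterjee et al., 2015).

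The linear upper bound uses the method of mixtures (Abbasi-Yadkori et al., 2011). Adaptive designs are known to inflate self-normalized sums (Lattimore, 2023; Chen et al., 2026), and Chen et al. avoid the log determinant by restricting the covariate process. Our covariates are adversarial, and the forecaster creates the regularity it needs. Our lower bounds reveal the approximate label mean through the context, as in Collina et al. (2026) and Hu et al. (2026). They also use the nearest-anchor selector of Dewasurendra (2026).

Several nearby results concern other objectives. Okoroafor (2026) and Liu et al. (2026) decompose *losses* into thresholds to handle many losses at once. Our isotonic argument decomposes the *comparator* in a similar way. Huang et al. (2026) adapt first-order multicalibration to easy sequences, whereas our rates hold on every sequence.

## 3 The Centered Reduction

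Let $\mathcal G$ be a class of $[-1,1]$-valued functions. Add a null context on which all of them vanish. A context tree is a sequence $x_t=x_t(\epsilon_1,\dots,\epsilon_{t-1})$ driven by independent uniform signs.

**Definition 1 (Weak oracle and centered complexity).** *Let $c\ge1$. A $(c,R)$-weak oracle for $\mathcal G$ is a deterministic online rule that sees $x_t$, outputs $f_t\in\mathbb R$, receives $z_t\in[-1,1]$, and satisfies*

$$\sup_{g\in\mathcal G}\sum_{t\le n}s(z_t,g(x_t))\le c\sum_{t\le n}s(z_t,f_t)+R(n)$$

*for every $n$. Its state changes only when it receives a target. The centered complexity of $\mathcal G$ is the following supremum over context trees:*

$$\mathfrak O_n(\mathcal G)=\sup_x\ \mathbb E\sup_{g\in\mathcal G}\sum_{t\le n}\Big[\epsilon_tg(x_t)-\tfrac14g(x_t)^2\Big].$$

All our forecasters play against a *bettor*. A bettor consists of a prior $\pi$ and, for each index $\omega$, real stakes $f_t^\omega(0),\dots,f_t^\omega(N)$ determined by the past and $x_t$. Its wealth is

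$$W_t=\int\exp\Big(\sum_{t'\le t}s\big(z_{t'},f_{t'}^\omega(I_{t'})\big)\Big)\,d\pi(\omega).$$

We also fix a stochastic matrix $K$ on $\{0,\dots,N\}$, called the *spreading kernel*, and a number $\rho\ge0$ with $\sum_jK(i,j)(\gamma_i-\gamma_j)^2\le\rho^2$ for all $i$. Only the linear result needs a kernel other than the identity.

**Algorithm.** In round $t$, let $w(j,y)$ be the ratio $W_t/W_{t-1}$ that would result from bucket $j$ and label $y$. Put

$$F(i)=\sum_jK(i,j)\,[w(j,1)-w(j,0)].$$

If $F(0)\le0$, let $\psi_t$ be row $0$ of $K$. Otherwise, if $F(N)\ge0$, let it be row $N$. In the remaining case, binary search finds $l$ with $F(l)>0\ge F(l+1)$. Let $\psi_t$ be the mixture of rows $l$ and $l+1$ whose weights average these two values to zero.

**Lemma 2 (Wealth control).** *With probability at least $1-\delta$,*

$$\log W_T\le T\Big(\rho+\frac1{2N}\Big)^2+\log\frac1\delta.$$

*Proof.* For $Y\sim\mathrm{Ber}(\mu)$ and any real $f$, Hoeffding's lemma gives

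$$\mathbb Ee^{s(Y-\gamma_j,f)}\le e^{(\mu-\gamma_j)f-3f^2/8}\le e^{2(\mu-\gamma_j)^2/3}\le1+(\mu-\gamma_j)^2.$$

The ratio $w(j,y)$ is an average of such exponentials, with weights that do not depend on $y$. Put $\bar w(y)=\sum_j\psi_t(j)w(j,y)$. For every $\mu\in[0,1]$ we obtain

$$(1-\mu)\bar w(0)+\mu\bar w(1)\le1+\sum_j\psi_t(j)(\mu-\gamma_j)^2.$$

In the three cases of the algorithm, take $\mu=0$, $\mu=1$, and $\mu=(\gamma_l+\gamma_{l+1})/2$. The left side then equals $\max_y\bar w(y)$, and the right side is at most $1+(\rho+1/(2N))^2$. The label is fixed before the draw, so this bounds the conditional expectation of $W_t/W_{t-1}$. Apply Markov's inequality to $W_T$. □

**Theorem 3 (Centered reduction).** *Each of the following holds with probability at least $1-\delta$.*

*(a) Given a $(c,R_i)$-weak oracle for each $\mathcal G_i$, a forecaster making $O(\log(N+1))$ queries and one update per round satisfies*

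$$\mathrm{SwapReg}_T(\ell,\mathcal H)\le\Lambda\Big[\sum_{i=0}^NR_i(n_i)+\frac{cT}{4N^2}+c\log\frac1\delta\Big].$$

*(b) For every class $\mathcal H$, there is a forecaster with*

$$\mathrm{SwapReg}_T(\ell,\mathcal H)\le\Lambda\Big[(2N+1)\max_i\mathfrak O_{\lceil T/N\rceil}(\mathcal G_i)+\frac T{N^2}+4\log\frac1\delta\Big].\tag{3}$$

*Proof.* For (a), use the identity kernel and a one-point prior. Let $f_t(i)$ be the output of oracle $i$, and update only oracle $I_t$. Then $\sum_i\sup_gS_i(g)\le c\log W_T+\sum_iR_i(n_i)$. Combine (2) with Lemma 2.

For (b), fix $\mathcal G=\mathcal G_i$ and $n=\lceil T/N\rceil$. For bounded $\Phi:\mathcal G\to\mathbb R$, let

$$U_m(\Phi)=\sup_x\ \mathbb E\sup_{g\in\mathcal G}\Big[\Phi(g)+\sum_{t\le m}\big(\epsilon_tg(x_t)-\tfrac14g(x_t)^2\big)\Big].$$

This functional is convex and nondecreasing in $\Phi$, and it commutes with adding constants. The null context gives $U_m(\Phi)\ge\sup\Phi$.

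Suppose $m\ge1$ of $n$ updates remain, $\Phi(g)$ is the score of $g$ so far, and the context is $x$. The function $\chi(z)=U_{m-1}(\Phi+s(z,g(x)))$ is convex on $\mathbb R$. Put $b=(\chi(1)-\chi(-1))/2$ and output $b/4$. Placing $x$ at the root of the tree shows that

$$U_m(\Phi)\ge\tfrac12\sum_{\epsilon=\pm1}U_{m-1}\big(\Phi+s(\epsilon,g(x))+\tfrac14g(x)^2\big).$$

Each summand is at least $\chi(\epsilon)$. For a sign $\epsilon$ with $\epsilon b\ge0$, the inequality $g^2/4\ge bg/2-b^2/4$ improves this to

$$\chi(\epsilon+b/2)-b^2/4\ge\chi(\epsilon)+b^2/4.$$

The last step holds because, outside $[-1,1]$, $\chi$ lies above the line of slope $b$ through its values at $\pm1$. Inside that interval it lies below the line. For $z\in[-1,1]$ we conclude that

$$\chi(z)\le U_m(\Phi)-b^2/8+bz=U_m(\Phi)+4s(z,b/4).$$

Telescoping from $U_n(0)=\mathfrak O_n(\mathcal G)$ gives a weak oracle with $c=4$ and overhead $\mathfrak O_n(\mathcal G)$ for up to $n$ updates. Restart it after every $n$ updates. There are at most $\sum_i\lceil n_i/n\rceil\le2N+1$ runs in total, so (a) gives (3). □

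A square-loss oracle with regret $R$ is $(1,R/2)$-weak. Part (a) therefore contains Theorem 3 of Dewasurendra (2026), with smaller constants.

If $\mathcal G$ is convex and contains zero, the overhead in (b) is within a factor two of that of any weak oracle with nondecreasing $R$. Indeed, $\epsilon g-g^2/4=2s(\epsilon,g/2)$ and $\mathbb E\,s(\epsilon_t,f_t)\le0$. Feeding the oracle random signs gives $\mathfrak O_n(\mathcal G)\le2R(n)$.

The centered complexity can be much smaller than the square-loss regret. Let $[u]_r$ denote $u$ clipped to $[-r,r]$. For half-Brier loss, $[\mathcal G_i]_r$ records only the behavior of hypotheses in the band $[\gamma_i-r,\gamma_i+r]$.

A sequential $\beta$-cover on a context tree is a set of real-valued trees with the following property. For each function and each path, one member is within $\beta$ of the function along the whole path. Let $\mathcal N_\infty(\beta,\mathcal G,n)$ be the smallest size of such a cover, maximized over context trees of depth $n$. Every uniform cover is a sequential cover.

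**Corollary 4 (Band-entropy rates).** *Let $p>0$, $0\le a\le\min\{1,p\}$, and $A\ge1$, where $A$ may depend on $T$. Suppose that, for every grid and bucket,*

$$\log\mathcal N_\infty(\beta,[\mathcal G_i]_r,T)\le A\,r^a\beta^{-p}\qquad\text{whenever }\tfrac1{4T}\le\beta\le r\le1.\tag{4}$$

*Put $\kappa=1-a+\max\{p+2,2p\}$. Some forecaster satisfies, with probability at least $1-\delta$,*

$$\mathrm{SwapReg}_T(\ell,\mathcal H)\le C_p\Lambda\Big[A^{2/\kappa}\,T^{1-2/\kappa}\log^4(2T)+\log\frac1\delta\Big].$$

Appendix A proves this by cutting each comparator into dyadic layers. The layer at height $r$ is active only where $|g|$ is at least of order $r$. On those rounds, the centered offset pays for the variance of the layer.

**Theorem 5 (Band-entropy lower bound).** *For every $p>0$ and $0\le a\le\min\{1,p\}$, there is a class $\mathcal H_{p,a}$, independent of $T$, that satisfies (4) for half-Brier loss with $A=O(\log(2T))$. For all large $T$, every forecaster has $\mathbb E\,\mathrm{SwapReg}_T(\ell_B,\mathcal H_{p,a})=\Omega(T^{1-2/\kappa})$ against some adversary.*

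The proof is in Appendix D.

## 4 Shape-Constrained and Linear Models

The next corollary concerns half-Brier loss. Its upper bounds are proved in Appendix B, and its lower bounds in Appendix D.

**Corollary 6 (Shape-constrained minimax rates).** *Up to factors polylogarithmic in $T$, the minimax expected swap regret is as follows.*

1. *It is $T^{1/3}$ for nondecreasing functions from a totally ordered set $\mathcal X$ to $[0,1]$, where $T^{1/3}\le|\mathcal X|\le\mathrm{poly}(T)$. The forecaster uses $O(|\mathcal X|\log^2T)$ operations per round.*
2. *It is $T^{1/3}d^{2/3}$ for single-index models $x\mapsto u(\langle w,x\rangle)$ on $\mathbb R^d$, where $2\le d\le T$, $\|x\|_2\le1$, $\|w\|_2^2\le d$, and $u:\mathbb R\to[0,1]$ is nondecreasing and $1$-Lipschitz.*
3. *It is $T^{\max\{(D+1)/(D+5),\,(2D-3)/(2D+1)\}}$ for convex $1$-Lipschitz functions from the unit ball of $\mathbb R^D$ to $[0,1]$, for each fixed $D\ge1$.*

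In the second part, the benchmark chooses both a direction and a link for each forecast value. The unknown link costs only logarithms. In the third part, the full class has entropy of order $\beta^{-D/2}$ (Bronshtein, 1976). We show that a band retains only about an $r^{1/2}$ fraction of it, so $a=1/2$.

We now turn to linear classes. As in Dewasurendra (2026), call a class *bounded linear* if $h_w(x)=\langle w,x\rangle\in[0,1]$ with $x\in\mathbb R^d$, $\|x\|_2\le1$, and $\|w\|_2^2\le C_Wd$. We do not need the parameter set to be convex. Write

$$\mathcal L=\log\big(1+\min\{d,T/d\}\big).$$

**Theorem 7 (Optimal linear rate).** *For every bounded linear class and every $T\ge d$, some forecaster satisfies, with probability at least $1-\delta$,*

$$\mathrm{SwapReg}_T(\ell_B,\mathcal H)\le C\Big[T^{1/3}(d\mathcal L)^{2/3}+\log\frac1\delta\Big],$$

*where $C$ depends only on $C_W$.*

Appendix C gives the proof. The forecaster uses the kernel $K(i,j)\propto(1+|i-j|)^{-4}$. Its second moment is $O(N^{-2})$, so spreading changes the discretization cost only by a constant factor. In return, buckets at distance at most $d$ have covariance matrices within a factor $\mathrm{poly}(d)$ of each other.

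One matrix then serves a group of $d$ buckets, and it takes $O(d^2\log d)$ bits to describe given the previous group's matrix. This is $O(d\log d)$ per bucket. The term $\log T$ is paid only for the first group.

## 5 Matching Lower Bounds

A forecaster can route a few rounds into a bucket in order to spoil that bucket's comparator. A lower bound therefore needs comparators that remain harmless on rounds meant for other buckets. The following structure records this requirement.

Let $0<16\beta\le\tau\le1$. A *$(\tau,\beta)$-ladder* consists of levels $v_i\in[3/8,5/8]$ at mutual distance at least $\tau$, disjoint finite context sets $X_i$, and centers $\bar\mu(x)$ with $|\bar\mu-v_i|\le\tau/16$ on $X_i$. For every $i$ and every $\sigma\in\{\pm1\}^{X_i}$, some $h_i\in\mathcal H$ must satisfy

$$h_i=\bar\mu+\beta\sigma\ \text{ on }X_i,\qquad|h_i-\bar\mu|\le\tfrac14|v_i-v_j|\ \text{ on }X_j\quad(j\ne i).\tag{5}$$

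The size of the ladder is $m=\sum_i|X_i|$.

**Lemma 8 (Ladder bound).** *Suppose $\mathcal H$ has a $(\tau,\beta)$-ladder of size $m$. The minimax expected half-Brier swap regret is at least*

*(i) $\beta^2T/8$ if $T\le m/(64\beta^2)$;*

*(ii) $\min\{\beta,\tau^2\}\,T/16$ if $T\le m$.*

*Proof.* Draw all signs independently and uniformly, and choose each $h_i$ from the signs on $X_i$. Let $j(u)$ index a level nearest to the forecast $u$, and use the selector $u\mapsto h_{j(u)}$. If the label has conditional mean $\mu$, the expected gain of the selector is half the expectation of $(u-\mu)^2-(h_{j(u)}(x)-\mu)^2$.

For (i), present each context $\lceil1/(64\beta^2)\rceil$ times with independent labels of mean $\mu=\bar\mu(x)+\beta\sigma_x\in[1/4,3/4]$. Stop after $T$ rounds. For $x\in X_i$, we claim that

$$(u-\mu)^2-(h_{j(u)}(x)-\mu)^2\ge\beta^2\,\mathbf 1\{\sigma_x(u-\bar\mu(x))\le0\}.\tag{6}$$

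If $j(u)=i$, this follows from $h_i(x)=\mu$. Otherwise put $\Delta=|v_i-v_{j(u)}|\ge16\beta$. Then $|u-v_i|\ge\Delta/2$, so $|u-\mu|\ge6\Delta/16$. By (5), $|h_{j(u)}(x)-\mu|\le5\Delta/16$. The left side of (6) is thus at least $11\beta^2$.

Given the other signs, the forecaster learns about $\sigma_x$ only from at most $1/(64\beta^2)$ earlier labels. Each contributes at most $64\beta^2/3$ to the KL divergence between the two signs. By Pinsker's inequality, the total variation distance is below $1/2$. The event in (6) therefore has probability at least $1/4$, which proves (i).

For (ii), present $T$ contexts once each, with $\mu=\bar\mu(x)+\sigma_x/8$. For $x\in X_i$, the sign $\sigma_x$ is independent of the forecast and of all $h_j$ with $j\ne i$. Average over it. If $j(u)=i$, the difference of squares averages to at least $\beta/4-\beta^2\ge\beta/8$. Otherwise it averages to

$$(u-\bar\mu(x))^2-(h_{j(u)}(x)-\bar\mu(x))^2\ge(7\Delta/16)^2-(\Delta/4)^2\ge\tau^2/8.\qquad\square$$

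For linear classes, a ladder gives $T^{1/3}d^{2/3}$. To gain the logarithm, we reuse the same coordinates over many stages. Each stage uses larger contexts, orthogonal to the parameters built so far at all nearby levels. The dimension limits how many levels can be protected in this way, which explains the factor $\log d$.

**Theorem 9 (Linear minimax lower bound).** *On contexts $(q,\xi)$ with $q\in[1/4,3/4]$, $\xi\in\mathbb R^d$, and $\|\xi\|_1\le1/4$, let*

$$\mathcal H_d=\{(q,\xi)\mapsto q+\langle w,\xi\rangle:w\in[-1,1]^d\}.$$

*This is a bounded linear class in dimension $d+1$. For all $T\ge d$, its minimax expected half-Brier swap regret is at least $c_0T^{1/3}(d\mathcal L)^{2/3}$, for a universal $c_0>0$.*

*Proof.* Let $\lambda=\min\{d,T/d\}$. First suppose $\lambda<2^{32}$, so that $\mathcal L=O(1)$. Take $\beta=(d/T)^{1/3}/64$ and $\tau=16\beta$. The levels are the multiples of $\tau$ in $[3/8,5/8]$. Level $i$ has the contexts $(v_i,\beta e_l)$ for the $d$ standard basis vectors, all with center $v_i$. This is a ladder of size at least $d/(128\beta)$, and Lemma 8(i) gives the claim.

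Now suppose $\lambda\ge2^{32}$. Set

$$Q=\Big\lfloor\frac{\log_2\lambda}{32}\Big\rfloor,\qquad M=16^Q,\qquad\beta=\Big(\frac{dQ}{2^{16}T}\Big)^{1/3},\qquad\tau=16\beta.$$

Since $M^8\le\lambda$, we have $2M\le d$ and $\beta M^2\le2^{-5}$.

*Construction.* Split the multiples of $\tau$ in $[3/8,5/8]$ into runs of $M$ and keep alternate complete runs, which we call clusters. This leaves at least $1/(256\beta)$ levels. Levels in different clusters are at least $M\tau$ apart. Also choose $\lfloor d/(2M)\rfloor\ge d/(4M)$ disjoint blocks of $2M$ coordinates.

Fix a cluster and a block. For $k=1,\dots,Q$, choose orthonormal vectors $e_{k,1},\dots,e_{k,M}$ in the block by a fixed rule. We require them to be orthogonal to the $M$ vectors $\sum_{k'<k}w^i_{k'}$, where $i$ ranges over the cluster. Then draw fresh uniform signs and put

$$w^i_k=4^{-k}M^{-1/2}\sum_{l=1}^M\sigma^i_{k,l}\,e_{k,l}.$$

On this block let $w^i=\sum_kw^i_k$, which has Euclidean norm at most $1/3$. Set unused coordinates to zero. Thus $w^i\in[-1,1]^d$.

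Play the stages in order. In stage $k$, for every level $i$, block, and index $l$, present the context

$$(v_i,\xi),\qquad\xi=\beta4^k\sqrt M\,e_{k,l},$$

for $\lceil1/(64\beta^2)\rceil$ rounds, with label mean $\mu=v_i+\beta\sigma^i_{k,l}$. Here $\|\xi\|_2\le\beta M$, so $\|\xi\|_1\le\sqrt{2M}\,\beta M\le1/4$. The schedule has at least $dQ/(2^{16}\beta^3)=T$ rounds, and we stop after $T$. The selector maps the forecast $u$ to the parameter $w^{j(u)}$.

*One round.* If level $j$ is outside the cluster of $i$, then $|\langle w^j,\xi\rangle|\le\beta M/3\le|v_i-v_j|/4$. In this case put $\zeta_j=0$. If $j$ is in the cluster, orthogonality removes the earlier stages:

$$\langle w^j,\xi\rangle=\beta\sigma^j_{k,l}+\zeta_j,\qquad\zeta_j=\sum_{k'>k}\langle w^j_{k'},\xi\rangle.$$

Condition on all signs of stages at most $k$ and on the play up to the current forecast. The later signs are still fresh, so $\zeta_j$ is a sum of martingale differences. By Bessel's inequality, the term with index $k'$ has second moment at most $16^{k-k'}\beta^2$. Hence $\zeta_j$ has conditional mean zero and second moment at most $\beta^2/15$.

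At the current context, the values $v_i+\langle w^j,\xi\rangle-\zeta_j$ satisfy (5) with center $v_i$, so they satisfy (6). The contexts shown so far depend only on signs from earlier stages. The testing argument of Lemma 8 therefore gives the event in (6) probability at least $1/4$. Restoring $\zeta_{j(u)}$ adds at most $\beta^2/15$ to the comparator's expected squared error, because the cross term has mean zero.

Each round thus contributes at least $\frac12(\frac14-\frac1{15})\beta^2\ge\beta^2/12$. The total is $\Omega(T^{1/3}(dQ)^{2/3})$, and $Q=\Omega(\mathcal L)$. □

## 6 Discussion and Limitations

The extra cost of swapping depends on how much of a class's complexity can be concentrated near one forecast value. If all of it can, the exponents from (1) are correct in the worst case. If it is spread evenly over the range, as for monotone links, swap regret has the same exponent as ordinary regret. Convex functions lie between these cases. The linear result shows a separate effect, in which added randomization lets buckets share a cost that independent oracles each pay in full.

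Three gaps remain. First, we prove efficiency only for the isotonic forecaster and, relative to its oracles, for Theorem 3(a). The bettor in Theorem 7 mixes over a net of $T^{O(d^2)}$ matrices. By Theorem 9, the efficient forecaster of Dewasurendra (2026) is optimal up to constants when $\min\{d,T/d\}\ge T^{\Omega(1)}$, but a fully polynomial optimal algorithm for all $d$ is open. Second, the nonparametric upper bounds lose logarithms. Third, band entropy does not determine the rate of every individual class. In particular, we do not settle the rate for Hölder balls.

## A Chaining Within Bands

We prove Corollary 4. Since $s\le1/2$, the claim is trivial if $A>T$. Otherwise let $N=2^J$ be the largest power of two with $N^\kappa\le T/A$, and put $n=\lceil T/N\rceil$. Since $\kappa\ge3$, the scale $\beta_0=1/(4N^2)$ is at least $1/(4T)$.

For $0\le k\le J$, let $r_k=2^k/N$. Define the $1$-Lipschitz maps $P_0(u)=u$ and $P_k(u)=u-[u]_{r_k/2}$ for $k\ge1$. Every $g\in[-1,1]$ satisfies $g=\sum_kP_k([g]_{r_k})$.

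Fix a bucket and a context tree of depth $n$. For each $k$ and each dyadic $\beta\in[\beta_0,r_k/4]$, take a $\beta$-cover of $[\mathcal G_i]_{r_k}$. The number $Q$ of such pairs $(k,\beta)$ is at most $(J+1)(2J+1)$. Given $g$ and a path, let $v_{k,\beta}$ be the covering tree, and define the links

$$u_{k,\beta}=\begin{cases}P_k(v_{k,\beta}),&\beta=r_k/4,\\P_k(v_{k,\beta})-P_k(v_{k,2\beta}),&\beta<r_k/4.\end{cases}$$

Along the path, the sum of all links is within $(J+1)\beta_0$ of $g$. Each link has magnitude at most $5\beta$. For $k\ge1$ it vanishes wherever $|g|\le r_k/4$, since the covering trees then have magnitude at most $r_k/2$. For every $k$, including $k=0$, it follows that

$$u_{k,\beta}^2\le25(\beta/r_k)^2\,(16g^2+N^{-2}).$$

With $\lambda_{k,\beta}=r_k^2/(1600Q\beta^2)$, we get $\sum_{k,\beta}\lambda_{k,\beta}u_{k,\beta}^2\le g^2/4+1/(64N^2)$. Therefore

$$\sum_t\Big[\epsilon_tg(x_t)-\tfrac14g(x_t)^2\Big]\le\frac{n(J+1)}{N^2}+\sum_{k,\beta}\sum_t\big[\epsilon_tu_{k,\beta,t}-\lambda_{k,\beta}u_{k,\beta,t}^2\big].$$

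For a fixed tree $u$ and $\lambda>0$, we have $\mathbb E\exp(2\lambda\sum_t[\epsilon_tu_t-\lambda u_t^2])\le1$. The expected maximum of this sum over $m$ trees is thus at most $(\log m)/(2\lambda)$. By (4), each link ranges over at most $\exp(2Ar_k^a\beta^{-p})$ trees. The pair $(k,\beta)$ therefore contributes at most $1600QA\,r_k^{a-2}\beta^{2-p}$.

If $p\le2$, then $r_k^{a-2}\beta^{2-p}\le r_k^{a-p}\le N^{p-a}$. If $p>2$, it is at most $N^{2-a}(4N^2)^{p-2}$. Both bounds are $O_p(N^{\kappa-3})$, so

$$\mathfrak O_n(\mathcal G_i)\le\frac{n(J+1)}{N^2}+C_pQ^2AN^{\kappa-3}.$$

Substitute this in (3), and use $AN^{\kappa-2}\le T/N^2\le4A^{2/\kappa}T^{1-2/\kappa}$. □

## B Shape-Constrained Upper Bounds

### B.1 Isotonic Regression

Let $N=2^J$ be within a factor two of $T^{1/3}$, and let $U=\{2^j/N:0\le j\le J\}$. Let $\mathcal F$ contain zero and the functions $u\mathbf 1\{x\ge x_0\}$ and $-u\mathbf 1\{x\le x_0\}$ for $u\in U$ and $x_0\in\mathcal X$. The prior draws an independent uniform member of $\mathcal F$ for each bucket, and the kernel is the identity.

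The wealth factors over buckets, so each query costs $O(|\mathcal F|)$ operations. Put $m_i=\max_{f\in\mathcal F}S_i(f)\ge0$. Lemma 2 gives

$$\sum_im_i\le(N+1)\log|\mathcal F|+\frac T{4N^2}+\log\frac1\delta.$$

Let $g\in\mathcal G_i$, with positive part $g_+$. For $u\in[0,1]$, let $\bar u$ be the largest element of $U$ not exceeding $\max\{u,1/N\}$. Then

$$s(z,g_+)=\int_0^1\mathbf 1\{g>u\}(z-u)\,du\le\int_0^1\frac{s(z,\bar u\,\mathbf 1\{g>u\})}{\bar u}\,du+\frac1{2N^2}.$$

Since $g$ is nondecreasing, $\bar u\,\mathbf 1\{g>u\}\in\mathcal F$. Also $\int_0^1du/\bar u=J+1$. The negative part is symmetric, and the scores of the two parts add. Hence $S_i(g)\le2(J+1)m_i+n_i/N^2$. Summing over buckets proves the upper bound in Corollary 6(1).

### B.2 Single-Index Models

A clipped link $[u-\gamma_i]_r$ is nondecreasing and $1$-Lipschitz. Sample it on a $\beta$-grid of $[-\sqrt d,\sqrt d]$ and round its values down to multiples of $\beta$. The resulting step function has error at most $2\beta$. It is specified by its first value and $O(r/\beta)$ jumps of size $\beta$ among $O(\sqrt d/\beta)$ positions.

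Together with a Euclidean $\beta$-net for $w$, this gives a uniform $3\beta$-cover of logarithmic size $O((r/\beta+d)\log(2d/\beta))$. Thus (4) holds with $p=a=1$ and $A=O(d\log T)$. Corollary 4 with $\kappa=3$ proves the upper bound in Corollary 6(2).

### B.3 Convex Regression

We prove (4) with $p=D/2$, $a=1/2$, and $A=O(\log^2(2T))$. This gives the upper bound in Corollary 6(3). Constants may depend on $D$. The argument adapts the approximation of convex bodies by Dudley (1974).

Let $B$ be the unit ball, and extend $h$ to a convex $1$-Lipschitz function on $\mathbb R^D$. Put $f=\max\{h-\gamma_i,-r\}$, so that $[h-\gamma_i]_r=\min\{f,r\}$. If $\min_Bf>r-\beta$, the constant $r$ is a $\beta$-approximation. Otherwise let $E=\{x\in B:f(x)\le r\}$, and choose a subgradient $\xi_x$ of $f$ at each $x\in E$. It has norm at most one.

*Claim.* The set $E$ splits into $m=O(r^{1/2}\beta^{-D/2}\log(2/r))$ parts, on each of which $\langle x-x',\xi_x-\xi_{x'}\rangle\le\beta$.

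Assume the claim. Choose a tangent plane at one point of each part, and let $\tilde f$ be their maximum. Then $\tilde f\le f$ everywhere and $\tilde f\ge f-\beta$ on $E$.

For $x\in B\setminus E$, the segment from a minimizer $x_0$ of $f$ on $B$ to $x$ meets $\{f=r\}$ at a point $x_1$. Since $\tilde f(x_0)\le r-\beta\le\tilde f(x_1)$, convexity gives $\tilde f(x)\ge r-\beta$. So $[\tilde f]_r$ is within $\beta$ of $[h-\gamma_i]_r$ on all of $B$. The planes have bounded coefficients. Rounding them gives a uniform $2\beta$-cover of logarithmic size $O(m\log(2/\beta))$, as required.

*Proof of the claim.* Call a subset of $E$ *round* if, for some positive definite $M$, its points $Mx+M^{-1}\xi_x$ lie in a ball of radius $O(\sqrt r)$. Since

$$4\langle x-x',\xi_x-\xi_{x'}\rangle\le\|M(x-x')+M^{-1}(\xi_x-\xi_{x'})\|^2,$$

a round set splits into $O((r/\beta)^{D/2})$ admissible parts. It suffices to cover $E$ by $O(r^{-(D-1)/2}\log(2/r))$ round sets.

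The points with $\|\xi_x\|\le r$ form a round set with $M=\sqrt r\,I$. Split the others into $O(\log(2/r))$ classes of the form $\sigma/2<\|\xi_x\|\le\sigma$, where $\sigma\in\{2r,4r,\dots\}$ and $\sigma<2$. Fix one class. Put $\eta=4r/\sigma\in[2r,2]$ and $u_x=\xi_x/\|\xi_x\|$. The oscillation of $f$ on $E$ is at most $2r$, so

$$\langle u_x,x'-x\rangle\le\eta\qquad\text{for all }x'\in E.\tag{7}$$

Hence $x+(1+\eta)u_x$ has distance at least one from $E$, while $x+u_x\in E+B$. So $x+u_x$ is within $\eta$ of the boundary of $E+B$. That boundary is the image of the sphere of radius two under the $1$-Lipschitz nearest-point projection onto $E+B$. The class therefore splits into $O(\eta^{-(D-1)/2})=O(r^{-(D-1)/2})$ groups on which $x+u_x$ has diameter $O(\sqrt\eta)$.

Fix $x'$ in a group and let $x$ be any member. By (7), $\langle x-x',u_x-u_{x'}\rangle\ge-2\eta$. It follows that $\|x-x'\|^2+\|u_x-u_{x'}\|^2=O(\eta)$. Applying (7) at both points then gives $|\langle u_{x'},x-x'\rangle|=O(\eta)$.

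Thus $x-x'$ has size $O(\eta)$ along $u_{x'}$ and $O(\sqrt\eta)$ orthogonally to it. The corresponding sizes of $\xi_x$ are $O(\sigma)$ and $O(\sigma\sqrt\eta)$. Let $M$ scale by $\sqrt{\sigma/\eta}$ along $u_{x'}$ and by $\sqrt\sigma$ on the orthogonal complement. Both $M(x-x')$ and $M^{-1}\xi_x$ then have norm $O(\sqrt{\sigma\eta})=O(\sqrt r)$, so the group is round. □

## C Linear Upper-Bound Details

We prove Theorem 7. If $T<2d$, the trivial bound $T/2$ suffices. Otherwise put $\varphi_t=(x_t,1)/\sqrt2$ and rename $d+1$ as $d$. This changes the target bound by a constant factor. Now $2\le d\le T$ and $\|\varphi_t\|\le1$. Every member of $\mathcal G_i$ has the form $\langle\theta,\varphi\rangle$ with $\|\theta\|^2=O(d)$, and we write its score as $S_i(\theta)$.

Take $N=\lceil(T/(d\mathcal L))^{1/3}\rceil$. Since $d\mathcal L\le T$, it is enough to prove the bound $O(Nd\mathcal L+T/N^2+\log(1/\delta))$.

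### C.1 Gaussian Mixtures

Let $V_i=\sum_{t:I_t=i}\varphi_t\varphi_t^\top$. For $P\succ0$, let $E_i(P)$ be the mean of $e^{S_i(\theta)}$ under $\theta\sim\mathcal N(0,P^{-1})$. Completing the square gives

$$\log E_i(P)=\sup_\theta\big[S_i(\theta)-\tfrac12\theta^\top P\theta\big]-\tfrac12\log\det(I+P^{-1}V_i).$$

If $P\preceq I+V_i$, the bracket evaluated at $\theta/2$ is at least $S_i(\theta)/2-\|\theta\|^2/8$. In that case

$$S_i(\theta)\le2\log E_i(P)+\log\det(I+P^{-1}V_i)+\tfrac14\|\theta\|^2.\tag{8}$$

Suppose first that $T\le d^5$. Use the identity kernel and stakes $\langle\theta_i,\varphi_t\rangle$, with independent $\theta_i\sim\mathcal N(0,I)$. Then $W_T=\prod_iE_i(I)$, and $\log\det(I+V_i)\le d\log(1+T/d)\le4d\mathcal L$. Lemma 2 and (8) finish this case.

From now on $T>d^5$. Then $\mathcal L=\log(1+d)\le d$, so $N\ge d$ and $T\le d^2N^3\le N^5$. Use the kernel $K(i,j)\propto(1+|i-j|)^{-4}$. Its row normalizers are at least one, so we may take $\rho^2=2/N^2$.

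### C.2 Comparable Covariances

Call positive definite matrices $A,B$ *$\nu$-close* if $A\preceq\nu B$ and $B\preceq\nu A$. Put

$$\bar V_i=\sum_t\psi_t(i)\varphi_t\varphi_t^\top,\qquad A_i=I+\bar V_i.$$

Every row of $K$ satisfies $K(l,i)\le(1+|i-j|)^4K(l,j)$, and each $\psi_t$ is a mixture of rows. Hence $A_i$ and $A_j$ are always $(1+|i-j|)^4$-close.

We next compare $A_i$ with $I+V_i$. We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H$ and a random symmetric matrix $X$,

$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X).$$

Condition on everything before the draw in round $t$, and let $X=\mathbf 1\{I_t=i\}\varphi_t\varphi_t^\top$. Since $0\preceq X\preceq I$, we have $\log\mathbb Ee^X\preceq2\mathbb EX$ and $\log\mathbb Ee^{-X}\preceq-\frac12\mathbb EX$. With $V_i$ and $\bar V_i$ viewed as running sums, the processes

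$$Y_i=1+\operatorname{tr}e^{V_i-2\bar V_i},\qquad Y_i'=1+\operatorname{tr}e^{\bar V_i/2-V_i}$$

are therefore supermartingales starting at $1+d$.

The product $\prod_iY_i$ is also a supermartingale. In one round, $Y_i$ is multiplied by $b_i(1+r_i\mathbf 1\{I_t=i\})$, where $b_i>0$ and $r_i$ are fixed before the draw and $b_i(1+r_i\psi_t(i))\le1$. Monotonicity of the trace exponential gives $r_i\ge0$. Exactly one bucket is drawn, so the expected multiplier of the product is

$$\Big(\prod_ib_i\Big)\Big(1+\sum_ir_i\psi_t(i)\Big)\le\prod_ib_i\big(1+r_i\psi_t(i)\big)\le1.$$

For $\prod_iY_i'$, all $r_i$ lie in $(-1,0]$, and the same inequality holds.

Let $Z_i=\log(Y_iY_i')\ge0$ at time $T$. By Markov's inequality, with probability at least $1-2\delta/3$,

$$\sum_iZ_i\le2(N+1)\log(1+d)+2\log(3/\delta).\tag{9}$$

By definition, $V_i\preceq2\bar V_i+Z_iI$ and $\bar V_i\preceq2V_i+2Z_iI$. Thus $I+V_i$ and $A_i$ are $2(1+Z_i)$-close.

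### C.3 A Prior on Chains of Matrices

Let $\mathcal B$ be a maximal subset of $\{B:I\preceq B\preceq(T+1)I\}$ in which no two members are $2$-close. Every $A_i$ is $2$-close to a member of $\mathcal B$.

For $\nu\ge1$, at most $(3\nu^2)^{d^2}$ members are $\nu$-close to any given matrix. To see this, apply a congruence that sends the given matrix to $I$. This preserves closeness. The members in question then lie between $\nu^{-1}I$ and $\nu I$. They are $\nu^{-1}$-separated in operator norm, since otherwise two would be $2$-close. A volume comparison gives the count. In particular, $|\mathcal B|\le(3(T+1)^2)^{d^2}$.

Now fix $\nu=4(1+d)^4$. A *chain* is a sequence $B_0,\dots,B_{\lfloor N/d\rfloor}$ in $\mathcal B$ whose consecutive members are $\nu$-close. The logarithm of the number of chains is at most

$$d^2\log(3(T+1)^2)+Nd\log(3\nu^2)=O(Nd\log d).\tag{10}$$

Here we used $T\le N^5$, $N\ge d$, and $d\log N\le d\log d+N$.

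The bettor's prior draws a uniform chain. It then draws independent integers $k_i\ge1$ with probabilities $2^{-k_i}$, and independent vectors

$$\theta_i\sim\mathcal N(0,P_i^{-1}),\qquad P_i=2^{-k_i}B_{\lfloor i/d\rfloor}.$$

The stake in bucket $i$ is $\langle\theta_i,\varphi_t\rangle$.

After play, choose each $B_m\in\mathcal B$ to be $2$-close to $A_{md}$. These matrices form a chain. Moreover, $B_{\lfloor i/d\rfloor}$ is $\nu_i$-close to $I+V_i$, where $\nu_i=2\nu(1+Z_i)$. Let $k_i$ be the least integer with $2^{k_i}\ge\nu_i$. Then

$$P_i\preceq I+V_i\preceq2\nu_i^2P_i.$$

So (8) applies, and its log determinant is at most $d\log(3\nu_i^2)$. Since $d\log(1+Z_i)\le d\log d+Z_i$, both this term and $k_i$ are $O(d\log d+Z_i)$.

The wealth $W_T$ is at least $\prod_i2^{-k_i}E_i(P_i)$ divided by the number of chains. Summing (8) and using (10) gives

$$\mathrm{SwapReg}_T(\ell_B,\mathcal H)\le2\log W_T+O\Big(Nd\log d+\sum_iZ_i\Big).$$

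Apply (9), and apply Lemma 2 with failure probability $\delta/3$. □

## D Nonparametric Lower-Bound Details

Suppose that, for all small dyadic $\tau$ and all dyadic $\beta\le\tau/64$, a class has a $(\tau,\beta)$-ladder of size

$$m=\Omega(\tau^{a-1}\beta^{-p}).\tag{11}$$

If $p\le2$, use Lemma 8(i) with $\beta=\tau/64$. If $p>2$, use Lemma 8(ii) with $\beta=\tau^2$. In both cases the lemma applies for $T$ up to a constant times $\tau^{-\kappa}$ and gives regret $\Omega(\tau^2T)$. The largest admissible dyadic $\tau$ yields $\Omega(T^{1-2/\kappa})$.

### D.1 All Band Exponents

We prove Theorem 5. The domain is $[1/4,3/4]\times\mathbb N$. For dyadic $b\le1/4$, call a set $Z\subset b\mathbb Z$ *$b$-sparse* if every interval of length $\lambda b$, with $\lambda\ge1$, contains at most $2\lambda^a$ of its points. Let $\mathcal H_{p,a}$ consist of all functions

$$h(q,k)=q+b\,\sigma(q,k),$$

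where $\sigma$ takes values in $\{-1,0,1\}$ and is supported on $Z\times\{1,\dots,\lceil b^{a-p}\rceil\}$ for some $b$-sparse $Z$.

Hypotheses with $b\le\beta$ are within $\beta$ of $(q,k)\mapsto q$. For $b>\beta$, the function $[h-\gamma_i]_r$ is determined by $b$ and by the values of $\sigma$ with $|q-\gamma_i|\le r+b$. This window contains $O((1+r/b)^ab^{a-p})=O(r^a\beta^{-p})$ support points. Each takes $O(\log(2/\beta))$ bits to specify. This proves (4) with $A=O(\log(2T))$.

For the ladder, take as levels the multiples of $\tau$ in $[3/8,5/8]$, and put $P=\tau/(16\beta)$. Let $Z_i$ be the progression in $[v_i,v_i+P\beta]$ that starts at $v_i$ and has step $\lceil P^{1-a}\rceil\beta$. It has at least $P^a/2$ points. It is $\beta$-sparse, because an interval of length $\lambda\beta$ contains at most $1+\min\{\lambda,P\}/P^{1-a}\le2\lambda^a$ of them.

Take $X_i=Z_i\times\{1,\dots,\lceil\beta^{a-p}\rceil\}$ and $\bar\mu(q,k)=q$. The hypotheses with $b=\beta$ and support $X_i$ satisfy (5), and the size satisfies (11). □

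The same lemma removes the logarithmic loss in Theorem 6 of Dewasurendra (2026) for $p>2$. That paper's convex class $(j,q,s)\mapsto q+sj^{-1/p}w_j$, with $s\le1/8$ and $|w_j|\le1$, has entropy $\Theta(\beta^{-p})$. The contexts $(j,v_i,\beta j^{1/p})$ for $j\le(8\beta)^{-p}$, with centers $v_i$, form a ladder satisfying (11) with $a=0$. Its swap regret is therefore $\Omega(T^{(2p-1)/(2p+1)})$.

### D.2 Isotonic and Single-Index Models

For isotonic regression, put $\beta=(2^{13}T)^{-1/3}$ and $\tau=16\beta$. The levels are the multiples of $\tau$ in $[3/8,5/8]$. For large $T$, their number lies between $1/(128\beta)$ and $T^{1/3}$. Give each level one context, in increasing order, with center $v_i$. Moving one value by $\beta$ preserves monotonicity, so this is a ladder. Lemma 8(i) gives $\Omega(T^{1/3})$.

The single-index class in dimension $d$ contains $\mathcal H_{d-1}$, with the link that clips to $[0,1]$. Theorem 9 gives $\Omega(T^{1/3}d^{2/3})$.

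### D.3 Convex Regression

Let $f_0(x)=3/8+\|x\|^2/4$, and take as levels the multiples of $\tau$ in $[1/2,9/16]$. Define $\chi$ by $\chi(0)=0$ and $\chi'(u)=[u/\tau]_{1/8}$, so that $0\le\chi(u)\le|u|/8$. Put

$$f_i=f_0+\chi(f_0-v_i).$$

The outer map $u\mapsto u+\chi(u-v_i)$ is convex with slope in $[7/8,9/8]$. Hence $f_i$ is convex and $1$-Lipschitz on the unit ball. For $x,x'$ in the shell $\{|f_0-v_i|\le\tau/32\}$,

$$f_i(x')-f_i(x)-\langle\nabla f_i(x),x'-x\rangle\ge\frac{(f_0(x')-f_0(x))^2}{2\tau}+\frac7{32}\|x'-x\|^2.\tag{12}$$

Consider the spheres $f_0=v_i+2k\sqrt{\beta\tau}$ for integers $0\le k\le\sqrt{\tau/\beta}/64$. They lie in the shell and have radii in $[1/2,1]$. On each, take a $4\sqrt\beta$-separated set of size $\Omega(\beta^{-(D-1)/2})$. Let $X_i$ be the union of these sets. Then $|X_i|=\Omega(\tau^{1/2}\beta^{-D/2})$, and the right side of (12) is at least $2\beta$ for distinct points of $X_i$.

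Given signs on $X_i$, raise the tangent plane of $f_i$ by $2\beta$ at every point with sign $+1$. Let $h_i$ be the maximum of $f_i$ and these planes. It is convex and $1$-Lipschitz, and $f_i\le h_i\le f_i+2\beta$, so it belongs to the class.

Put $\bar\mu=f_i+\beta$ on $X_i$. By (12), $h_i=\bar\mu+\beta\sigma$ there. Also $|\bar\mu-v_i|\le\tau/32+\tau/256+\beta\le\tau/16$. On $X_j$ with $j\ne i$,

$$|h_i-\bar\mu|\le\beta+|f_i-f_j|\le\frac\tau{64}+\frac{|v_i-v_j|+\tau/32}8\le\frac{|v_i-v_j|}4.$$

This is a ladder satisfying (11) with $p=D/2$ and $a=1/2$, which completes the proof of Corollary 6. □
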